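# High Dimensional Bayesian Optimization with a Constant Lasso Norm Can Require Superpolynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

LassoBO (Hoang et al., 2025) penalizes the sum $B$ of the inverse squared length scales of a Gaussian process. Its regret bound in dimension $D$ contains a term of order $T^{1-\Theta(1/D)}$. We determine how far such a guarantee can be improved when $B$ is a sufficiently large constant and the geometric mean of the inverse squared length scales is comparable to their average. For Matérn kernels with smoothness $\nu>2$, reaching expected simple regret $1$ takes $\exp(\Theta(D^{1/(2\nu)}\log D))$ evaluations, and reaching $1/D$ takes $\exp(\tilde\Theta(D^{1/(\nu+1)}))$. For the squared exponential kernel, both take $\exp(\Theta(\log^2D/\log\log D))$. Consequently, over horizons $T\le e^D$, the best cumulative regret bound of the form $\mathrm{poly}(D)\,T^{1-\kappa}$ has $\kappa=\tilde\Theta(D^{-1/(\nu+1)})$ and $\kappa=\Theta(\log\log D/\log D)$, respectively. The lower bounds hold for every adaptive algorithm, even with known length scales and noiseless observations.

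## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function using a Gaussian process (GP) model. In high dimensions, its success depends on the inverse squared length scales $\rho_1,\dots,\rho_D$ of the kernel. Several recent methods keep their sum small, through sparse priors (Eriksson and Jankowiak, 2021) or by scaling each $\rho_i$ like $1/D$ (Hvarfner et al., 2024).

LassoBO (Hoang et al., 2025) penalizes the *Lasso norm* $\|\rho\|_1$ directly. It optimizes the variables whose estimated $\rho_i$ is above average. In round $t$, it fills in the others from the incumbent and from $\lceil t^{1/n}\rceil$ random draws. Its regret bound pays for these variables with a term proportional, in the worst case, to $\sqrt{\|\rho\|_1}\,T^{1-1/(n(D-1))}$. This term is sublinear, but its average halves only after exponentially many rounds.

There is reason to hope for much more. If $\|\rho\|_1$ is bounded, any two function values have correlation bounded away from zero, whatever the dimension. The usual lower bound argument, which needs many nearly uncorrelated locations, therefore does not apply. One might expect that a better treatment of the unimportant variables gives regret $\mathrm{poly}(D)\sqrt T$.

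In this paper, we show that no algorithm achieves this, and we find what can be achieved. We consider the squared exponential (SE) kernel and Matérn kernels with $\nu>2$. The Lasso norm is a large constant, part of which is spread over the variables (Assumption 4.1). Our main contributions in this setting are:

- Superpolynomial lower bounds on the number of evaluations, under the GP prior itself and for arbitrary algorithms.
- An algorithm whose cost matches these bounds in the exponent, up to a constant for SE and at most a factor $O(\log D)$ for Matérn.
- The optimal simple regret $\Theta(\sqrt D(\log D/\log T)^\nu)$ for Matérn kernels, for budgets from a large polynomial to a stretched exponential.
- The best replacement for the exponent $1/(n(D-1))$ over horizons $T\le e^D$, up to the same factors.

## 2 Bayesian optimization with GP

Let $f$ be a centered GP on $[0,1]^D$ with unit variance and an SE or Matérn kernel with parameters $\rho$. Put $B=\|\rho\|_1$. The change of variables $x_i\mapsto\sqrt{\rho_i}(x_i-\frac12)$ turns the domain into a centered box $K$ of diameter $\sqrt B$. It turns the kernel into
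$$k(x,y)=\int e^{-\lambda|x-y|^2/2}\,\pi(d\lambda).\tag{1}$$
For SE, $\pi$ is the point mass at $1$. For Matérn, $\pi$ has density proportional to $\lambda^{-\nu-1}e^{-\nu/\lambda}$. We work on $K$ and write $k(r)$ for the kernel at distance $r$.

An algorithm knows the kernel and $\rho$, may randomize, and has unlimited computation. It adaptively evaluates $x^1,\dots,x^T\in K$, with independent $\mathcal N(0,\sigma^2)$ noise for a known $\sigma\in[0,1]$, and outputs $\hat x\in K$. Its simple regret is $\mathbb E[\max f-f(\hat x)]$. Its cumulative regret is $R_T=\sum_t(\max f-f(x^t))$.

We denote by $N(\epsilon)$ the least $T$ for which some algorithm has simple regret at most $\epsilon$.

## 3 The Proposed Algorithm

Related work is reviewed in Section 7. This section describes the algorithm behind our upper bounds, which also explains the rates.

### 3.1 Cells

When $B$ is large, the near-maximizers of $f$ lie with high probability in small, well separated *cells*, and $f$ is concave on each of them. Optimizing within one cell is cheap. The difficulty is choosing the cell.

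With $D^{O(p)}$ evaluations, we can learn $f$ up to its components of degree above $p$. These have variance $\eta\approx p^{-\nu}$ for Matérn and $\eta\approx p^{-p}$ for SE.

### 3.2 Choosing Among the Cells

The unknown part of $f$ can be as large as $\sqrt{\eta D}$. Nevertheless, we show that the most promising cell loses only about $\eta\sqrt D$. We also show that the best cell is usually among the $e^{O(1+\eta D)}$ most promising ones. For Matérn kernels, balancing $p$ against $\eta D$ gives $p=D^{1/(\nu+1)}$.

**Algorithm 1.** Input: variance level $\eta$, list size $m$, accuracy $\epsilon\le1$.

1. Evaluate points of largest posterior variance until that variance is at most $\eta$. Let $g$ be the posterior mean.
2. Build cells $K_w$, $w\in W$, around the near-maximizers of $g$, as in Section 9.
3. Keep the $m$ cells with the smallest posterior regret $\Delta(w)=\mathbb E[\max f-\max_{K_w}f\mid g]$.
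4. In each kept cell, run a concave bandit optimizer to accuracy $\epsilon/3$.
5. Evaluate each returned point $O(\epsilon^{-2}\log 2m)$ times and output the one with the best average.

## 4 Theoretical Analysis

**Assumption 4.1.** The kernel is SE, or Matérn with $\nu>2$. The length scales satisfy
$$\sum_i\rho_i=B\ge B_0,\qquad\Big(\prod_i\rho_i\Big)^{1/D}\ge\frac{B}{D\log B},$$
where $B_0$ is a sufficiently large constant depending only on the kernel.

Throughout, $c$ and $C$ are positive constants depending only on the kernel and $B$. They may change from line to line. We take $D$ larger than such a constant. Under Assumption 4.1, $\mathbb E\max f=\Theta(\sqrt D)$.

**Theorem 4.2.** *Under Assumption 4.1, let $e^{-cD}\le\epsilon\le c\sqrt D$.*

- *For the Matérn kernel, set $P=\min\{(\sqrt D/\epsilon)^{1/\nu},\,D^{1/(\nu+1)}\}$. Then*
$$cP\log\frac{eD}{P^{\nu+1}}\le\log N(\epsilon)\le CP\log D+C\log_+\frac1\epsilon.$$
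- *For the SE kernel, set $Q=\min\{\sqrt D/\epsilon,\,D\}$ and $P=\log Q/\log\log Q$. Then*
$$cP\log D\le\log N(\epsilon)\le CP\log D+C\log_+\frac1\epsilon.$$

**Corollary 4.3.** *Under Assumption 4.1, the following hold, with constants that may also depend on $a$ and $A$.*

1. *For the Matérn kernel, fix $0<a<1/(\nu+1)$. If $D^C\le T\le\exp(D^a)$, the optimal simple regret is*
$$\Theta\Big(\sqrt D\,\Big(\frac{\log D}{\log T}\Big)^{\nu}\Big).$$
2. *Fix $A\ge1$. Let $\kappa_D$ be the supremum of those $\kappa$ such that, for every horizon $T\le e^D$, some algorithm has $\mathbb ER_T\le D^AT^{1-\kappa}$. Then*
$$\frac{c}{D^{1/(\nu+1)}}\le\kappa_D\le\frac{C\log D}{D^{1/(\nu+1)}}\quad\text{(Matérn)},\qquad\kappa_D=\Theta\Big(\frac{\log\log D}{\log D}\Big)\quad\text{(SE)}.$$

An exponent of order $1/D$, as in the LassoBO bound, is thus far from optimal, but no exponent independent of $D$ is possible with a polynomial prefactor. Taking $\epsilon=\delta\sqrt D$ in Theorem 4.2 shows more. Any fixed fraction $1-\delta$ of the expected maximum can be reached with polynomially many evaluations, but the degree of the polynomial must diverge as $\delta\to0$. For Matérn kernels that degree is $\Theta(\delta^{-1/\nu})$.

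**Computational Complexity.** All results count evaluations. We do not claim that Steps 1–3 of Algorithm 1 can be computed efficiently.

## 5 Example

Let $d\le D/2$ variables share 99% of $B$ equally, and let the others share the remaining 1% equally. Assumption 4.1 holds when $B$ is a large enough constant. Given the true $\rho$, the above-average rule of LassoBO selects exactly the first $d$ variables. Every discarded variable has $\rho_i=O(1/D)$. Even so, Theorem 4.2 gives the following values of $\log N(\epsilon)$.

| Target $\epsilon$ | SE | Matérn-5/2 |
|---|---|---|
| $\delta\sqrt D$, small fixed $\delta$ | $\Theta\big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\log D\big)$ | $\Theta(\delta^{-2/5}\log D)$ |
| $1$ | $\Theta(\log^2D/\log\log D)$ | $\Theta(D^{1/5}\log D)$ |
| $1/D$ | $\Theta(\log^2D/\log\log D)$ | $\tilde\Theta(D^{2/7})$ |

The same table applies to the dimension-scaled choice $\rho_i=B/D$.

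## 6 Conclusion

A bounded Lasso norm does not make BO polynomial in the dimension, even when the important variables are known. Under Assumption 4.1, the cost of constant simple regret is quasi-polynomial for SE and stretched exponential for Matérn. The hard step is choosing among many nearly equal local maxima whose order is decided by high-degree interactions.

# Supplementary Materials

## 7 Related work

**Upper bounds.** Hoang et al. (2025) and, earlier, Tran-The et al. (2020) bound the regret of searching over random subspaces. In fixed dimension, Scarlett (2018) and Iwazaki (2025) use curvature at the maximizer to obtain rates near $\sqrt T$. Our Lemma 11.1 follows the information gain arguments of Srinivas et al. (2010) and Vakili et al. (2021). Combining that lemma with a uniform error bound would give $(\sqrt D/\epsilon)^{2/\nu}$ in place of $P$ for Matérn kernels, up to logarithms. The exponent $1/\nu$ and the saturation at $D^{1/(\nu+1)}$ need the analysis of cells. For SE, the new part of Theorem 4.2 is the lower bound.

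**Lower bounds.** Scarlett et al. (2017) treat worst-case functions in an RKHS ball in fixed dimension, and Scarlett (2018) treats GP samples in one dimension. Grünewälder et al. (2010) prove a bound that is worst-case over a class of covariances. Wüthrich et al. (2021) use independent arms, and remark that particular covariances might allow polynomial dependence on the dimension. Tractability results for Gaussian kernels, such as Chen and Wang (2018), concern approximation of the whole function. Huang and Sellke (2022) prove hardness for spin glasses for a restricted class of algorithms. We know of no earlier superpolynomial lower bound for optimizing a GP sample with bounded $\|\rho\|_1$.

**Techniques.** Perturbing a Gaussian field by an independent copy to exhibit many peaks is an idea of Chatterjee (2008) and Ding et al. (2015). Subag and Zeitouni (2017) study how such a perturbation moves isolated extrema. Lemma 10.2 is inspired by Diakonikolas and Kane (2020). They cover the near-zero set of a codimension-$k$ space of degree-$p$ polynomials by roughly $\exp(k^{1/p})$ balls. We need a version for feature vectors that have only a small constant projection on a subspace, and we give a different proof.

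## 8 Preliminaries

We write $\|\cdot\|_\infty$ for the supremum norm on $K$ and $\mathbb B(x,r)$ for a closed Euclidean ball. Set
$$L=\sqrt{D\log B},\qquad\mathsf{OPT}=\mathbb E\max f.$$
A function $F$ is $m$-strongly concave if $F+\frac m2|x|^2$ is concave.

A quantity is *negligible* if it is at most $Ce^{-cD}$. By Cauchy–Schwarz, a variable with second moment $O(D)$ has negligible expectation on an event of negligible probability.

Let $\omega=\sqrt\lambda\,\zeta$, with $\lambda\sim\pi$ and $\zeta\sim\mathcal N(0,I_D)$ independent. Then $k(x,y)=\mathbb Ee^{i\langle\omega,x-y\rangle}$. The moments $\lambda_2=\mathbb E\omega_1^2\ge1$ and $\lambda_4=\mathbb E\omega_1^4$ do not depend on $D$, and
$$\mathbb E(f(x)-f(y))^2\le\lambda_2|x-y|^2.\tag{2}$$
By Assumption 4.1, $\mathbb E|\omega_1|^{4+2\alpha}<\infty$ for some $\alpha\in(0,1]$.

We use three standard facts about separable, bounded, centered Gaussian processes (Adler and Taylor, 2007; Boucheron et al., 2013). Let $X$ have variance at most $v$ everywhere.

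- **(F1) Concentration.** If $F$ is 1-Lipschitz for the supremum norm, then $\mathbb P(F(X)-\mathbb EF(X)\ge z\sqrt v)\le e^{-z^2/2}$ for $z\ge0$.
- **(F2) Sudakov–Fernique.** If the increments of $X$ have variances at most those of $Y$, then $\mathbb E\sup(m+X)\le\mathbb E\sup(m+Y)$ for every bounded deterministic $m$. In particular, there is an absolute constant $\theta\in(0,\frac12]$ such that $n$ centered jointly Gaussian variables at mutual $L^2$ distance at least $u$ have expected maximum at least $24\theta u\sqrt{\log n}$.
- **(F3) Chaining.** If $\mathcal C(u)$ is the covering number of the index set in the $L^2$ metric, then for every $u_0>0$,
$$\mathbb E\sup X\le\sqrt{2v\log\mathcal C(u_0)}+O\Big(\int_0^{u_0}\sqrt{\log\mathcal C(u)}\,du\Big),$$
with an absolute implied constant.

## 9 Theoretical Proof: The Cell Structure

**Lemma 9.1.** *There are $c_0\in(0,\frac1{10}]$ and $r_0\in(0,1]$, depending on the kernel but not on $B$, such that $\mathsf{OPT}\ge(1-c_0/2)L$ and the following event $\mathcal E$ has negligible complement:*

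- *$\|f\|_\infty\le2L$ and $\max f\ge(1-c_0)L$;*
- *whenever $f(w)\ge(1-2c_0)L$, the function $f$ is $c_0L$-strongly concave on $K\cap\mathbb B(w,r_0)$.*

*Proof.* Here $o(1)$ refers to $B\to\infty$, uniformly in $D$ and $\rho$, and $C'$ depends only on the kernel.

The volume of $K$ is at least $(B/(D\log B))^{D/2}$. The unit ball has volume at most $(18/D)^{D/2}$. Hence $K$ contains at least $(B/(18\log^3B))^{D/2}$ points at mutual distance at least $\log B$. Compare $f$ on these points with independent variables of variance $1-k(\log B)$. By (F2), $\mathsf{OPT}\ge(1-o(1))L$.

Put $\beta=\lambda_2/\lambda_4\le1$. For $|v|=1$, $0<s\le r_0$ and $x\pm sv\in K$, define
$$X(x,v,s)=f(x)+\beta\,\frac{f(x+sv)+f(x-sv)-2f(x)}{s^2}.$$
In the spectral representation, this corresponds to $e^{i\langle\omega,x\rangle}(1-\beta\psi_s(\langle\omega,v\rangle))$, where
$$\psi_s(a)=\frac{2(1-\cos sa)}{s^2}=a^2\int_{-1}^1(1-|z|)\cos(zsa)\,dz.$$
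By dominated convergence, $\operatorname{Var}X\to1-\lambda_2^2/\lambda_4<1$ as $s\to0$. Choose $c_0$ and $r_0$ so that $X$ has standard deviation at most $1-6c_0$ and $\sqrt{\lambda_2}\,r_0\le c_0/2$.

The function $\psi_s$ satisfies
$$|\psi_s(a)|\le a^2,\quad|\psi_s(a)-\psi_s(b)|\le(|a|+|b|)|a-b|,\quad|\psi_s(a)-\psi_{s'}(a)|\le2|a|^{2+\alpha}|s-s'|^\alpha.$$
Combine these with $|e^{ia}-e^{ib}|\le2|a-b|^\alpha$ and Hölder's inequality. The $L^2$ increments of $X$ are then at most $C'(|x-x'|^\alpha+|v-v'|+|s-s'|^\alpha)$. The box $K$ is covered by $(1+\sqrt B/u)^D$ balls of radius $u$, so
$$\log\mathcal C(u)\le L^2/2+C'D\log(2/u),\qquad0<u\le1.$$
The same entropy bound holds for $\pm f$, and for $Y(x,y)=f(x)-f(y)$ on $|x-y|\le r_0$.

Apply (F3) with $u_0=1/\log B$. Each of these processes has expected supremum at most $(\bar\sigma+o(1))L$, where $\bar\sigma$ bounds its standard deviation. For $B_0$ large, (F1) gives the first item together with $\sup X\le(1-4c_0)L$ and $\sup Y\le c_0L$, outside an event of negligible probability.

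Suppose these hold and $f(w)\ge(1-2c_0)L$. Then $f\ge(1-3c_0)L$ on $K\cap\mathbb B(w,r_0)$. If $x\pm sv$ lie in this convex set, the bound on $X$ gives
$$f(x+sv)+f(x-sv)-2f(x)\le-c_0Ls^2.$$
Since $f$ is continuous, this is strong concavity. ∎

We enlarge $B_0$ so that also $\log B_0\ge4\lambda_2/c_0$.

Both halves of the proof use a decomposition $f=g+h$ into independent centered Gaussian processes, with $\operatorname{Var}h\le\eta$ on $K$. Each summand inherits (2). By (F3) and (F1), we can set $H=C\sqrt{\eta D\log(1/\eta)}$ so that every centered Gaussian process $h'$ satisfying (2), with variance at most $\eta$, has
$$\mathbb E\|h'\|_\infty\le H/2,\qquad\mathbb P(\|h'\|_\infty>H)\le e^{-D/2}.\tag{3}$$
Define
$$r=\sqrt{96H/(c_0L)}=C(\eta\log(1/\eta))^{1/4}.$$
We always take $\eta\le\eta_0$, where the constant $\eta_0$ is small enough that $12H\le c_0L$ and $r\le r_0/5$.

Let $S=\{x\in K:g(x)>\max g-10H\}$. Scan a fixed dense sequence in $K$, and keep each point of $S$ that is farther than $r_0$ from all points already kept. The result is a finite set $W$ that depends measurably on $g$ alone. Every point of $S$ is within $r_0$ of $W$. Put
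$$K_x=K\cap\mathbb B(x,r),\qquad Z(w)=\max_{K_w}f,\qquad\mathcal G=\mathcal E\cap\{\|h\|_\infty\le H\}.$$
The *cells* are the sets $K_w$ with $w\in W$. The complement of $\mathcal G$ has negligible probability.

**Lemma 9.2.** *On $\mathcal G$, every $w\in W$ has the following properties:*

- *$f(w)\ge\max f-12H$, and $f$ is $c_0L$-strongly concave on $K\cap\mathbb B(w,r_0)$;*
- *every $x\in K\cap\mathbb B(w,r_0)$ with $f(x)\ge\max f-12H$ lies in $K_w$.*

*Moreover, the cells cover $S$, and $S$ contains the maximizers of $f$.*

*Proof.* On $S$ we have $f\ge\max g-11H\ge\max f-12H\ge(1-2c_0)L$. Lemma 9.1 gives the first item. For the second, strong concavity at the midpoint of $x$ and $w$ gives
$$\max f\ge\max f-12H+c_0L|x-w|^2/8,$$
so $|x-w|\le r$. It follows that the cells cover $S$. Finally, a maximizer of $f$ has $g\ge\max g-2H$. ∎

## 10 Proof of the Lower Bounds

We reveal all of $f$ to the algorithm except one component of high degree.

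**Lemma 10.1.** *There are constants $p_0$ and $\gamma>0$ such that, for every integer $p\ge p_0$, we can write $f=g+h$ as above with*
$$\operatorname{Cov}(h(x),h(y))=\tau(x)\tau(y)\,\langle u(x),u(y)\rangle^p\,\langle v(x),v(y)\rangle.$$
*Here $u(x),v(x)$ are unit vectors in Hilbert spaces, and:*

1. *$|\langle u(x),u(y)\rangle|\le1-\gamma$ whenever $|x-y|>r_0$.*
2. *$\eta_-\le\tau^2\le\eta$. For Matérn, $\eta_-=\eta=\Theta(p^{-\nu})$. For SE, $\eta_-=e^{-B}/p!$ and $\eta=(1+B)^p/p!$.*
3. *$\mathbb E(h(x)-h(w))^2\le\theta^2\tau(w)^2$ whenever $|x-w|\le r$.*

*Proof.* **In the Matérn kernel case:** let $h$ have the part of the covariance (1) with $\lambda\in[p,2p]$, and let $g$ have the rest. Then $\tau^2=\pi([p,2p])=\Theta(p^{-\nu})$. Take $\langle u(x),u(y)\rangle=e^{-|x-y|^2/2}$. The remaining factor is a mixture of the kernels $e^{-(\lambda-p)|x-y|^2/2}$, which defines $v$. Item 1 is immediate.

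For item 3, the increment has variance at most $2p\eta r^2$. Also $pr^2\le Cp^{1-\nu/2}\sqrt{\log p}\to0$, because $\nu>2$.

**In the SE kernel case:** let $h$ have covariance
$$e^{-|x|^2/2-|y|^2/2}\,(1+\langle x,y\rangle)^p/p!.$$
The power series $e^z-(1+z)^p/p!$ has nonnegative coefficients, so the rest of $k$ is a covariance. Take $v$ constant and
$$u(x)=\frac{(1,x)}{\sqrt{1+|x|^2}},\qquad\tau(x)^2=\frac{e^{-|x|^2}(1+|x|^2)^p}{p!}.$$
Item 2 is clear. Item 1 follows from $1-\langle u(x),u(y)\rangle^2\ge|x-y|^2/(1+B)^2$.

The map $u^{\otimes p}$ is $p$-Lipschitz and $\log\tau$ is $(p+\sqrt B)$-Lipschitz. The increment in item 3 therefore has standard deviation at most $\tau(w)(e^{(p+\sqrt B)r}-1+pr)$. This suffices because $pr\to0$. ∎

The next lemma limits the number of cells about which $T$ evaluations can be informative.

**Lemma 10.2.** *Let $\phi_j=u_j^{\otimes p}\otimes v_j$ for $j\le n$, where $u_j,v_j$ are unit vectors and $|\langle u_i,u_j\rangle|\le1-\gamma$ for $i\ne j$. Let $\delta\in(0,1)$ satisfy $e^{-\gamma p/16}\le\delta/4$. Suppose an orthogonal projection $\Pi$ of rank at most $T$ has $\|\Pi\phi_j\|^2\ge\delta$ for all $j$. Then, with $q=\lfloor\gamma p/4\rfloor$,*
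$$\log n\le4p\,(128\,T/\delta^2)^{1/q}.$$

*Proof.* We may assume $n\ge4$ and work in finite-dimensional spaces. Put $a=\frac14\log n$. Let the unit vector $m$ maximize $\sum_je^{a\langle m,u_j\rangle}$. Define probabilities $\mu_j\propto e^{a\langle m,u_j\rangle}$, so that $\mu_j\le e^{2a}/n=n^{-1/2}$.

For $z\perp m$, write $am+z=Rm'$ with $|m'|=1$ and $R=\sqrt{a^2+|z|^2}$. Then
$$\sum_je^{\langle am+z,u_j\rangle}\le e^{R-a}\sum_je^{a\langle m',u_j\rangle}\le e^{|z|^2/(2a)}\sum_je^{a\langle m,u_j\rangle}.$$
Hence, for a unit vector $z\perp m$, the variable $\langle z,u_j\rangle$ is subgaussian under $\mu$ with variance proxy $1/a$. In particular,
$$\sum_j\mu_j\langle z,u_j\rangle^{2q}\le2(2q/a)^q.\tag{4}$$

Write $u_j=b_jm+s_jz_j$, where $z_j\perp m$ is a unit vector and $b_j^2+s_j^2=1$. Two indices with $s_j^2<\gamma/2$ would violate the separation. So $J=\{j:s_j^2\ge\gamma/2\}$ omits at most one index, and $\mu(J)\ge1/2$.

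Expand $u_j^{\otimes p}$ according to the set $I\subset[p]$ of positions carrying $z_j$. Terms with different $I$ are orthogonal, even for different $j$. Let $\phi_j'$ be the part of $\phi_j$ with $|I|\ge q$. For $j\in J$, Chernoff's bound gives
$$\|\phi_j-\phi_j'\|^2=\mathbb P(\mathrm{Bin}(p,s_j^2)<q)\le e^{-\gamma p/16}\le\delta/4.$$
Therefore $\|\Pi\phi_j'\|^2\ge\delta/4$. By Cauchy–Schwarz over $I$, for $i,j\in J$,
$$|\langle\phi_i',\phi_j'\rangle|\le|\langle z_i,z_j\rangle|^q\le(2/\gamma)^{q/2}|\langle z_i,u_j\rangle|^q.$$

Let $\Sigma=\sum_{j\in J}\mu_j\phi_j'\phi_j'^\top$. By (4), $\|\Sigma\|_F^2\le2(4q/(\gamma a))^q\le2(p/a)^q$. On the other hand,
$$\delta/8\le\operatorname{tr}(\Pi\Sigma)\le\sqrt T\,\|\Sigma\|_F.$$
Thus $(a/p)^q\le128T/\delta^2$. ∎

Fix the decomposition of Lemma 10.1. Enlarge $p_0$ so that $(1-\gamma)^p\le1/2$ and Lemma 10.2 applies with $\delta=\theta^2$. Write
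$$Z(w)=\bar Z(w)+h(w)+e(w),\qquad\bar Z(w)=\mathbb E[Z(w)\mid g].$$

Divide $W$ into classes according to the integer $i\ge0$ with $2^{-i-1}\sqrt\eta<\tau(w)\le2^{-i}\sqrt\eta$. Let $n(w)\ge1$ be the rank of $w$ within its class, in decreasing order of $\bar Z$ with ties broken by a fixed rule. Define
$$\ell(w)=\tau(w)\sqrt{\log n(w)},\qquad\Psi(s)=\mathbb E\max_{w\in W}\big[\bar Z(w)+s\,\ell(w)\big].$$
The function $\Psi$ is convex.

Call a family $(X_w)_{w\in W}$ *$s$-small* if $\mathbb P(X_w>zs\tau(w)\mid g)\le e^{-z^2/2}$ for all $z\ge0$. For such a family with $s\le1$,
$$\mathbb E\max_w\big(X_w-2s\,\ell(w)\big)_+\le\mathbb E\sum_w\frac{s\,\tau(w)}{n(w)^2}\int_0^\infty e^{-z^2/2}dz\le5\sqrt\eta.\tag{5}$$
The variable $Z(w)-h(w)$ is a 1-Lipschitz functional of the process $h-h(w)$ on $K_w$. By (F1) and Lemma 10.1(3), both $e$ and $-e$ are $\theta$-small.

We split the simple regret of an arbitrary algorithm as
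$$\mathsf{OPT}-\mathbb Ef(\hat x)=\underbrace{\mathsf{OPT}-\Psi(8\theta)}_{\text{Term 1}}+\underbrace{\Psi(8\theta)-\Psi(4\theta)}_{\text{Term 2}}-\underbrace{\big(\mathbb Ef(\hat x)-\Psi(4\theta)\big)}_{\text{Term 3}}.$$

**Lemma 10.3 (Bounding Term 3).** *For every algorithm with $T\ge1$ evaluations,*
$$\mathbb Ef(\hat x)\le\Psi(4\theta)+C\sqrt{\eta\,p\,T^{C/p}}+Ce^{-cD}.$$

*Proof.* Let $\mathcal F_t$ be generated by $g$, the algorithm's random seed, all the noise variables, and $h(x^1),\dots,h(x^t)$. Then $x^t$ is $\mathcal F_{t-1}$-measurable.

Let $\hat w=w$ if $\hat x\in K_w$. If $\hat x$ lies in no cell, let $\hat w$ maximize $\max_{K_w}g$. In that case, on $\mathcal G$ we have $\hat x\notin S$, so $f(\hat x)\le\max g-9H\le Z(\hat w)$. Thus $f(\hat x)\le Z(\hat w)$ on $\mathcal G$ in both cases.

Put $m_t(w)=\mathbb E[h(w)\mid\mathcal F_t]$. Since $\hat w$ is $\mathcal F_T$-measurable,
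$$\mathbb EZ(\hat w)=\mathbb E\big[\bar Z(\hat w)+m_T(\hat w)+e(\hat w)\big].$$

Let $\phi(x)=u(x)^{\otimes p}\otimes v(x)$. Let $b_t(w)$ be the squared norm of the projection of $\phi(w)$ on the span of $\phi(x^1),\dots,\phi(x^t)$. It is nondecreasing in $t$ and $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the increment $m_t(w)-m_{t-1}(w)$ is centered Gaussian with variance $\tau(w)^2(b_t(w)-b_{t-1}(w))$. By the exponential martingale, a predictably selected sum of increments, at most one per round, is subgaussian with variance proxy any $\mathcal F_0$-measurable bound on its total conditional variance.

Say that $w$ is *exposed* at time $t$ if $b_t(w)>\theta^2$. This event is predictable. Write $m_T(w)=X_w+Y_w$, where $X_w$ sums the increments at times when $w$ is not exposed. Their total conditional variance is at most $\theta^2\tau(w)^2$, so $(X_w)$ is $\theta$-small.

The remainder $Y_w$ vanishes unless $w$ is exposed by time $T$. By Lemma 10.2, the number of such $w$ is at most a deterministic $n_T$ with $\log(n_T+1)\le CpT^{C/p}$. List them in order of exposure, breaking ties by a fixed rule. Let $Y^{(i)}$ be the remainder of the $i$th, or $0$ if there is none. The $i$th point is identified before the first increment of its remainder is observed. Hence $Y^{(i)}$ is a predictably selected sum, with total conditional variance at most $\eta$. Consequently,
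$$\mathbb EY_{\hat w}\le\mathbb E\max\{0,Y^{(1)},\dots,Y^{(n_T)}\}\le\sqrt{2\eta\log(n_T+1)}.$$
Applying (5) to $X$ and to $e$ gives $\mathbb E[\bar Z(\hat w)+X_{\hat w}+e(\hat w)]\le\Psi(4\theta)+10\sqrt\eta$. ∎

**Lemma 10.4 (Bounding Term 2).**
$$\Psi(8\theta)-\Psi(4\theta)\ge\tfrac12\theta^2\eta_-L-5\sqrt\eta-Ce^{-cD}.$$

*Proof.* By convexity, it suffices to prove this bound for $\Psi(4\theta)-\Psi(0)$. We perturb $g$ and show that the resulting gain cannot all be collected by moving within a cell.

Let $\xi=4\theta^2\eta_-\le\eta$. Let $\tilde g$ be an independent copy of $g$, and put $g'=g+\sqrt\xi\,\tilde g$. For continuous $\varphi$ and $x\in K$, define
$$A_\varphi(x)=\mathbb E_h\max_{K_x}(\varphi+h),\qquad\Phi(\varphi)=\sup_{x\in K}A_\varphi(x).$$
Then $A_g(w)=\bar Z(w)$, and
$$\max_{K_x}\varphi\le A_\varphi(x)\le\max_{K_x}\varphi+H/2.\tag{6}$$

*Step 1: the total gain.* The process $g'$ has the law of $bg$, where $b=\sqrt{1+\xi}\ge1+0.4\xi$. Since $bg+h=b(g+h)-(b-1)h$, we have $\Phi(bg)\ge b\Phi(g)-(b-1)H/2$. Moreover, $\mathbb E\Phi(g)\ge\Psi(0)$, and $\mathbb E\Phi(g)\ge\mathbb E\max g\ge\mathsf{OPT}-H/2$. Hence
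$$\mathbb E\Phi(g')\ge\Psi(0)+(b-1)(\mathsf{OPT}-H)\ge\Psi(0)+\xi L/4.\tag{7}$$

*Step 2: only the cells of $g$ matter.* Suppose that the cells cover $S$ and that $\|g'-g\|_\infty\le H$. This event depends only on $(g,\tilde g)$. By Lemma 9.2 and (3), its complement has negligible probability. Fix $x\in K$.

If $\max_{K_x}g\le\max g-3H$, then (6) gives $A_{g'}(x)\le\max g-H$. This is at most $A_{g'}(w)$ for a cell $K_w$ containing a maximizer of $g$.

Otherwise $K_x$ meets $S$. Distinct cells are more than $2r$ apart, so $K_x\cap S$ lies in a single cell $K_w$. When $\|h\|_\infty\le H$, every maximizer of $g'+h$ on $K_x$ has $g>\max g-7H$, and so lies in $K_w$. When $\|h\|_\infty>H$,
$$\max_{K_x}(g'+h)-\max_{K_w}(g'+h)\le12H+2\|h\|_\infty.$$
By (3), $A_{g'}(x)\le A_{g'}(w)+Ce^{-cD}$, uniformly in $x$. We conclude that
$$\mathbb E\Phi(g')\le\mathbb E\max_{w\in W}A_{g'}(w)+Ce^{-cD}.\tag{8}$$

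*Step 3: the gain within a cell.* Fix $(g,h)$ in $\mathcal G$, and let $y$ maximize $f$ on $K_w$. Strong concavity gives $f(x)\le Z(w)-\frac{c_0L}2|x-y|^2$ on $K_w$. By (2) and (F2),
$$\mathbb E_{\tilde g}\max_{K_w}(f+\sqrt\xi\,\tilde g)-Z(w)\le\mathbb E\sup_{z\in\mathbb R^D}\Big[\sqrt{\xi\lambda_2}\,\langle\zeta,z\rangle-\frac{c_0L}2|z|^2\Big]=\frac{\xi\lambda_2D}{2c_0L}\le\frac{\xi L}8.$$
The last inequality uses $\log B\ge4\lambda_2/c_0$. Outside $\mathcal G$, the left side is at most $H$. Therefore, for all $w\in W$,
$$\mathbb E[A_{g'}(w)\mid g]\le\bar Z(w)+\xi L/8+H\,\mathbb P(\mathcal G^c\mid g).$$

Since $\sqrt\xi\le2\theta\tau(w)$, (F1) shows that the family $A_{g'}(w)-\mathbb E[A_{g'}(w)\mid g]$ is $2\theta$-small. By (5),
$$\mathbb E\max_{w\in W}A_{g'}(w)\le\Psi(4\theta)+\xi L/8+5\sqrt\eta+Ce^{-cD}.$$
Combining this with (7) and (8) proves the lemma. ∎

**Lemma 10.5 (Bounding Term 1).** $\mathsf{OPT}\ge\Psi(8\theta)-5\sqrt\eta$.

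*Proof.* Given $g$, let $w^*$ maximize $\bar Z+8\theta\ell$. Let $U$ consist of the $n(w^*)$ highest-ranked points in the class of $w^*$. Each $w\in U$ satisfies
$$\bar Z(w)\ge\bar Z(w^*),\qquad\ell(w)\le2\ell(w^*),\qquad\tau(w)\ge\tau(w^*)/2.$$
The values of $h$ at distinct $w,w'\in U$ have correlation at most $1/2$, so
$$\mathbb E[(h(w)-h(w'))^2\mid g]\ge\tau(w)\tau(w')\ge\tau(w^*)^2/4.$$
By (F2), $\mathbb E[\max_Uh\mid g]\ge12\theta\ell(w^*)$. Applying (5) to $-e$ gives
$$\mathsf{OPT}\ge\mathbb E\max_UZ\ge\mathbb E\big[\bar Z(w^*)+12\theta\ell(w^*)-4\theta\ell(w^*)\big]-5\sqrt\eta.\qquad∎$$

Adding the three bounds gives the following.

**Proposition 10.6.** *For every $p\ge p_0$ and $T\ge1$, every algorithm with $T$ evaluations has simple regret at least*
$$c\,\eta_-\sqrt D-C\sqrt{\eta\,p\,T^{C/p}}-Ce^{-cD},$$
*where $\eta_-$ and $\eta$ are as in Lemma 10.1.*

## 11 Proof of the Upper Bounds

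By adding noise, we may assume $\sigma=1$. Define
$$\chi_p=\int\mathbb P(\mathrm{Poisson}(\lambda B)>p)\,\pi(d\lambda).$$
Recall that $\mathbb P(\mathrm{Poisson}(z)>p)\le(ez/p)^p$. For SE this gives $\chi_p\le(eB/p)^p$. For Matérn, splitting the integral at $\lambda=p/(e^2B)$ gives $\chi_p\le Cp^{-\nu}$.

**Lemma 11.1.** *If $\chi_p\le\eta/16$, then Step 1 of Algorithm 1 uses at most $T_0=C(D+1)^{2p}/\eta^3$ evaluations.*

*Proof.* On the sphere $|x|=|y|=s\le\sqrt B$,
$$k(x,y)=\sum_{j\ge0}\langle x,y\rangle^j\int e^{-\lambda s^2}\frac{\lambda^j}{j!}\,\pi(d\lambda).$$
The terms with $j\le p$ form a kernel of rank at most $(D+1)^p$. The others have variance at most $\chi_p$. So the feature vectors of $k$ on this sphere lie within $\sqrt\eta/4$ of a subspace of dimension at most $(D+1)^p$.

Round radii down to multiples of $\sqrt{\eta/(16\lambda_2)}$ and use (2). All feature vectors on $K$ then lie within $\sqrt\eta/2$ of one subspace, of dimension $n\le C(D+1)^p/\sqrt\eta$.

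The Gram matrix $\mathbf K_T$ of any $T$ points is therefore a sum of two positive semidefinite matrices. One has rank at most $n$ and eigenvalues at most $T$. The other has trace at most $T\eta/4$. Let $\sigma_t^2$ be the posterior variance after $t$ evaluations. Under maximum variance sampling,
$$T\log2\cdot\max\sigma_T^2\le\sum_{t\le T}\log(1+\sigma_{t-1}^2(x^t))=\log\det(I+\mathbf K_T)\le n\log(1+T)+T\eta/4.$$
Since $\log(1+T)\le\sqrt T$, the choice $T=\lceil(4n/\eta)^2\rceil$ gives $\max\sigma_T^2\le\eta$. ∎

This design does not depend on the observations. Hence the posterior mean $g$ and the residual $h=f-g$ are independent Gaussian processes, and Section 9 applies to them.

**Lemma 11.2.** *There is a constant $C_1$ such that, for all $z>0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{w\in W:Z(w)>\max f-z\}\big]\le e^{C_1zL}.$$

*Proof.* On $\mathcal G$, every cell is already counted at $z=L$, so assume $z\le L$. For a finite set $F\subset K$ and $x\in F$, let $\mathcal A_x$ be the set of functions $\varphi$ such that

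- $x$ maximizes $\varphi$ on $F\cap\mathbb B(x,r_0/2)$, and
- $\max_F\varphi-z<\varphi(x)\le2L$.

Put $s=z/(1-k(r_0/2))$. If $\varphi\in\mathcal A_x$, then $x$ is the unique maximizer of $\varphi+sk(\cdot,x)$ on $F$. By the Cameron–Martin formula,
$$\mathbb P(f\in\mathcal A_x)=\mathbb E\big[\mathbf 1\{f-sk(\cdot,x)\in\mathcal A_x\}\,e^{sf(x)-s^2/2}\big]\le e^{2sL+s^2/2}\,\mathbb P(x\text{ uniquely maximizes }f\text{ on }F).$$
Summing over $x$ gives $\mathbb E\,\#\{x\in F:f\in\mathcal A_x\}\le e^{C_1zL}$.

Now let $F$ run through the initial segments of the dense sequence used to define $W$. Work on $\mathcal G$, and take $w$ with $Z(w)>\max f-z$. Once $w\in F$, Lemma 9.2 places any maximizer $x$ of $f$ on $F\cap\mathbb B(w,r_0)$ inside $K_w$. In particular, $\mathbb B(x,r_0/2)\subset\mathbb B(w,r_0)$. The value $f(x)$ tends to $Z(w)$, so $f\in\mathcal A_x$ for all large $F$. Distinct cells give distinct points $x$. Fatou's lemma completes the proof. ∎

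**Lemma 11.3.** *Let $z\ge C_2\eta L$, where $C_2=8(4C_1+1)$. With probability at least $1-12e^{-zL}-Ce^{-cD}$, both of the following hold:*

- *at most $e^{(2C_1+1)zL}$ cells have $\Delta(w)\le z$;*
- *one of these cells contains a maximizer of $f$.*

*Proof.* We may assume $zL\ge1$. The event $\mathcal G_0=\{\mathbb P(\mathcal G\mid g)\ge3/4\}$ has negligible complement.

Suppose $\mathcal G_0$ holds and $\Delta(w)\le y$. By Markov's inequality, with conditional probability at least $1/4$ both $\mathcal G$ and $Z(w)>\max f-2y$ hold. Lemma 11.2 therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_0}\#\{w:\Delta(w)\le y\}\big]\le4e^{2C_1yL}\qquad(y>0).\tag{9}$$
So the probability that $\mathcal G_0$ holds and the first item fails is at most $4e^{-zL}$.

The variable $\max f-Z(w)$ is a 2-Lipschitz functional of $h$ with conditional mean $\Delta(w)$. By (F1),
$$\mathbb P(Z(w)=\max f\mid g)\le e^{-\Delta(w)^2/(8\eta)}.$$
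Group the cells by $iz<\Delta(w)\le(i+1)z$ and apply (9). The probability that $\mathcal G_0$ holds and a cell with $\Delta(w)>z$ contains a maximizer is at most
$$\sum_{i\ge1}4\exp\Big(2C_1(i+1)zL-\frac{i^2z^2}{8\eta}\Big)\le4\sum_{i\ge1}e^{-izL}\le8e^{-zL}.$$
On $\mathcal G$, some cell contains a maximizer, by Lemma 9.2. ∎

For Step 4, we use the following consequence of Flaxman et al. (2005, Theorem 1). Consider a convex body in $\mathbb R^D$ that lies between concentric balls of radii $1$ and $D$. Take any fixed sequence of $n\ge CD^4$ convex losses on it, with values in $[-V,V]$. Bandit gradient descent, which sees only the losses at its own queries, has expected regret $O(VDn^{5/6})$.

By John's theorem, each cell is an affine image of such a body. On $\mathcal G$, condition on $f$ and on the noise. The losses are then $-f$ plus constants, so they are convex. They are bounded by $V=2L+2\sqrt{\log n}$, except with probability $2/n$ over the noise. Returning a uniformly random query thus achieves expected error $\epsilon/3$ within the cell, using $(D/\epsilon)^C$ evaluations.

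**Proposition 11.4.** *Let $\eta\le\eta_0$ and $\chi_p\le\eta/16$.*

1. *With $T_0+D^C$ evaluations, Algorithm 1 achieves simple regret $C(\eta\sqrt D+D^{-1/2})$.*
2. *For $e^{-cD}\le\epsilon\le1$, it achieves simple regret $\epsilon$ with $T_0+e^{C\eta D}(D/\epsilon)^C$ evaluations.*

*Proof.* For item 1, take $m=1$ and accuracy $1/D$. Every cell has $\Delta(w)\le\max g+H/2-g(w)\le L$. Integrating Lemma 11.3 over $z\le L$ gives
$$\mathbb E\min_w\Delta(w)\le C_2\eta L+12/L+Ce^{-cD}.$$
Step 4 adds at most $1/D$ and a negligible term.

For item 2, take $zL=C_2\eta L^2+C\log(D/\epsilon)$ and $m=\lceil e^{(2C_1+1)zL}\rceil$. When $\mathcal G$ and the event of Lemma 11.3 hold, a kept cell contains a maximizer. Steps 4 and 5 use fresh noise, and each loses at most $\epsilon/3$ in expectation. By Cauchy–Schwarz, the complementary event contributes at most
$$CL\,(12e^{-zL}+Ce^{-cD})^{1/2}.$$
This is at most $\epsilon/3$ if the constant in the range of $\epsilon$ is small enough. ∎

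## 12 Proof of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Since $\epsilon\le c\sqrt D$ and $D$ is large, we may assume that $P$ exceeds any given constant.

**In the Matérn kernel case:** let $p_0\le p\le D^{1/(\nu+1)}$. Proposition 10.6 gives regret at least $cp^{-\nu}\sqrt D$ whenever $T^{C/p}\le cD/p^{\nu+1}$. Take $p=\lfloor c'P\rfloor$ for a small constant $c'$. Since $P^{-\nu}\sqrt D\ge\epsilon$, the regret exceeds $\epsilon$ whenever $T^{C/p}\le eD/P^{\nu+1}$. This is the lower bound.

For the upper bound, take $p=\lceil C'P\rceil$ for a large constant $C'$, and $\eta=Cp^{-\nu}\ge16\chi_p$. Then $\log T_0\le CP\log D$. There are two cases.

- If $P<D^{1/(\nu+1)}$, then $\epsilon=P^{-\nu}\sqrt D\ge D^{-1/2+1/(\nu+1)}$, and Proposition 11.4(1) suffices.
- Otherwise $\epsilon\le1$ and $\eta D\le CP$, and Proposition 11.4(2) suffices.

**In the SE kernel case:** take $p=\lfloor P/20\rfloor$, so that $p!\le Q^{1/20}$. The first term of Proposition 10.6 is at least $c\sqrt D\,Q^{-1/20}$. This exceeds $2\epsilon$, because $\epsilon\le\sqrt D/Q$. It is also at least $cD^{9/20}$. If $T^{C/p}\le\sqrt D$, the other terms are $O(D^{1/4}\sqrt{\log D})$, so the regret exceeds $\epsilon$. This is the lower bound.

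For the upper bound, take $\eta=Q^{-2}$ and $p=\lceil3P\rceil$. Then $\chi_p\le\eta/16$ for large $Q$, and $\log T_0\le CP\log D$. There are again two cases.

- If $\epsilon\ge1$, Proposition 11.4(1) gives regret $C(\epsilon/Q+D^{-1/2})\le\epsilon$.
- If $\epsilon<1$, then $\eta D\le1$, and Proposition 11.4(2) suffices. ∎

*Proof of Corollary 4.3.* For item 1, apply Theorem 4.2 with $\epsilon=P^{-\nu}\sqrt D$, where $P$ is a constant multiple of $\log T/\log D$. In the stated range, $\log(eD/P^{\nu+1})\ge c\log D$ and $\log_+(1/\epsilon)\le\log D$. A small multiple gives $N(\epsilon)\le T$, and a large multiple gives $N(\epsilon)>T$.

For item 2, suppose $\kappa$ is admissible and take $T=N(1/D)-1\le e^D$. Outputting a uniformly random query has simple regret at most $D^AT^{-\kappa}$, and this must exceed $1/D$. Hence $\kappa\le(A+1)\log D/\log T$. Theorem 4.2 now gives the upper bounds on $\kappa_D$.

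Conversely, let $P_*$ be the value of $P$ at $\epsilon=1/D$, which is its largest value. Put $\kappa=1/(16CP_*)$, with $C$ from Theorem 4.2.

- If $T^\kappa\le D^{1/4}$, repeating one fixed point has expected regret $T\cdot\mathsf{OPT}\le DT^{1-\kappa}$.
- Otherwise $\log T>4CP_*\log D$. Put $\epsilon=T^{-\kappa}\ge e^{-cD}$. Theorem 4.2 gives $N(\epsilon)\le\sqrt T$. Run the corresponding algorithm and then repeat its output. The expected regret is at most $2\sqrt T\,\mathbb E\|f\|_\infty+T^{1-\kappa}\le DT^{1-\kappa}$. ∎

## 13 Limitation

The constant $B_0$ is large and we have not optimized it. The proofs rely on concavity near the highest peaks, which we establish only for $B\ge B_0$ and for SE or Matérn kernels with $\nu>2$. They do not cover small Lasso norms or the Matérn-3/2 kernel. Assumption 4.1 also excludes functions that depend on only a few variables exactly. Finally, for Matérn kernels at the highest accuracies, a factor $\log D$ separates our upper and lower bounds on $\log N(\epsilon)$.
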